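# The Minimax Wall-Clock Time of Non-Convex Wireless Federated Learning under Any Quadratic Heterogeneity Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Client sampling rules for federated learning (FL) over a shared uplink usually minimize an upper bound that describes each client by one gradient norm. This does not reveal how fast the best protocol is, and it ignores that a fast client may stand in for a similar slow one. We determine the dimension-free minimax wall-clock time for static channels and every known heterogeneity model given by bounded convex quadratic constraints on the clients' gradient deviations. For a smooth non-convex global loss, it is the number of steps of exact gradient descent multiplied by the time needed for one sufficiently accurate aggregate, up to universal constant factors in time and accuracy. Synchronous rounds with an offline sampling design attain it. The lower bound covers adaptive and asynchronous protocols built from compute-then-upload jobs. It also covers local steps if the model lets all clients differ from the population by a constant multiple of the target accuracy. With logarithmic losses, the characterization extends to smooth clients and, separately, to Polyak–Łojasiewicz losses. For exact gradients and any similarity metric on $N$ clients, one linear program gives a design that is optimal up to $O(\log^{3/2}N)$ in accuracy and a constant in time.

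**Index Terms**—Federated learning, client sampling, system heterogeneity, statistical heterogeneity, wireless networks, minimax lower bounds, facility location.

## 1 Introduction

In wireless FL, a server trains a model by hearing a few clients at a time over a shared band. The clients differ in their data, processors and channels, so the choice of whom to hear affects both the quality and the duration of a round.

Luo, Xiao, Wang, Huang and Tassiulas [1] optimize this choice for wall-clock time. They minimize an approximate round time multiplied by a convergence bound. In a limiting case, a client's sampling probability is its weighted gradient norm $p_iG_i$ divided by the square root of its time cost.

That approach leaves two things open. First, minimizing an upper bound does not show whether online selection, asynchrony or a different aggregation rule would be much faster. Second, the value of a slow client depends on how well faster clients can predict it, and no list of individual norms records this.

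**Key Question:** *Given what is known about how the clients' data are related, what is the least possible training time over a shared uplink, and which sampling scheme attains it?*

There are three difficulties. The heterogeneity constraints may couple the clients arbitrarily. An adaptive server may learn during training which clients are redundant. A lower bound must also prevent the server from reusing old information without exceeding the permitted heterogeneity.

Our contributions are as follows. All assume known parameters and static channels, and the lower bounds allow the dimension to be large.

- *Exact Value of One Round:* The least worst-case error of a gradient aggregate with budget $B$ equals a finite-dimensional max–min value $V(B)$. Offline sampling with linear weights approaches it, and no adaptive or nonlinear rule does better (Theorem 1).

- *Minimax Wall-Clock Time:* Let $A(\epsilon)$ be the least $B$ with $V(B)\le\epsilon^2$. For an $L$-smooth global loss with initial gap $\Delta$, and $\epsilon^2\lesssim L\Delta$, the least time to reach gradient norm $\epsilon$ satisfies
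$$\frac{L\Delta}{\epsilon^2}A(C_0\epsilon)\ \lesssim\ T^*(\epsilon)\ \lesssim\ \frac{L\Delta}{\epsilon^2}A(\epsilon/2)$$
with universal constants (Theorem 2). Local steps are covered under the condition stated in the abstract. For smooth clients, a multi-scale formula holds up to a logarithmic factor in accuracy.

- *Time to a Target Loss:* Under the Polyak–Łojasiewicz (PL) condition, the bounds match up to one logarithm in time and a constant in accuracy. For strongly convex clients, a further gap of one condition number remains (Theorem 3).

- *A Sampling Law for Similar Clients:* For exact gradients and any similarity metric, we give a polynomial-time design that is optimal up to $O(\log^{3/2}N)$ in accuracy (Theorem 4). It applies the square-root rule of [1] to differences between clients and their cheaper neighbors.

## 2 Related Work

One line of work designs sampling rules from gradient norms [1], [2], clusters [3], facility-location objectives [4], or pairwise heterogeneity and latency [5]. Mohri et al. [6] study the square-root rule for convex finite sums and prove a lower bound for equal Lipschitz constants. Jiang et al. [7] attach different prices to different ways of selecting clients.

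A second line studies optimal time complexity. Tyurin and Richtárik [8] settle the two extremes of identical and unrelated data, with free communication. Tyurin [9] asks which assumptions bridge these extremes and shows that uniform similarity does not help at high accuracy. In the non-convex setting, Theorem 2 quantifies the benefit of every quadratic similarity assumption and includes the shared uplink.

Our techniques have several sources.

- Least favorable Gaussian priors are a classical route to the near-optimality of linear estimators [10], [11]. Some restriction on the class is necessary, since adaptivity can help polynomially in mean computation over general convex symmetric classes [12].
- Gated chains come from [13], [14], and chain lower bounds for PL functions from [15].
- The closest hard instance is that of Peng, Tang and Jia [16], who hide each link in the average of $N$ symmetric, equally priced components. Xia and Yuan [17] use gates that require locating a hidden center. Our gates let an arbitrary covariance be reused at every link with only a constant loss.
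- Randomized Lipschitz quadrature has been studied for one sample [18] and through quantization [19]. Our metric design combines multilevel sampling [20], filtering [21] and random partitions [22], [23].

Section 3 gives the model. Section 4 solves the one-round problem and proves the convergence bounds. Section 5 proves the matching lower bounds. Section 6 presents the metric algorithm, Section 7 evaluates special cases, and Section 8 concludes.

## 3 Preliminaries and System Model

### 3.1 Federated Learning with Structured Heterogeneity

There are $N$ clients with differentiable losses $F_i$ and weights $p_i>0$ summing to one. Write
$$F=\sum_ip_iF_i,\qquad F^*=\inf F,\qquad h_i(w)=\nabla F_i(w)-\nabla F(w).$$
For vectors $u_1,\dots,u_N$, let $\operatorname{Gram}(u)=(\langle u_i,u_j\rangle)_{ij}$.

A *heterogeneity model* is a nonempty compact convex set $\mathcal K$ of positive semidefinite $N\times N$ matrices with $Kp=0$. We require it to be closed downward: $0\preceq K'\preceq K\in\mathcal K$ implies $K'\in\mathcal K$.

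**Assumption 1.** $F$ is $L$-smooth and $F(0)-F^*\le\Delta$.

**Assumption 2.** A query to client $i$ at $w$ returns an unbiased estimate of $\nabla F_i(w)$, with fresh noise of variance at most $\sigma_i^2$.

**Assumption 3.** $\operatorname{Gram}(h(w))\in\mathcal K$ for all $w$.

Assumption 3 includes individual bounds $\|h_i\|\le G_i$, average dissimilarity $\sum_ip_i\|h_i\|^2\le\zeta^2$, and pairwise bounds $\|h_i-h_j\|\le\rho(i,j)$. These can be combined with each other, with graph-Laplacian bounds, and with known linear relations among clients.

The next assumption is used only where stated. It expresses smoothness of the clients or similarity of their Hessians through a second model $\mathcal K'$.

**Assumption 4.** $\operatorname{Gram}(h(w)-h(w'))\in\|w-w'\|^2\mathcal K'$ for all $w,w'$.

Put $\mathcal K_r=\mathcal K\cap r^2\mathcal K'$ when Assumption 4 is imposed, and $\mathcal K_r=\mathcal K$ otherwise.

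### 3.2 Training over a Shared Uplink

Client $i$ needs time $\tau_i>0$ per query and time $t_i\ge0$ to upload using the whole band. As in [1], its upload rate is proportional to its share of the band, and the downlink is free.

The server may start a *job* on an idle client at any time. It fixes the number of queries and sends the client everything it knows. The client makes the queries, uploads all points and answers, and becomes idle again. Jobs are not cancelled and receive no messages while running.

In a *batch job*, the query points are fixed at the start. With *local steps*, they may depend on earlier answers within the job. Jobs may overlap and bandwidth shares may change at any time. The server's decisions are arbitrary measurable functions of a random seed and the jobs delivered so far.

Call a client set $U$ *$B$-feasible* if $\max_{i\in U}\tau_i\le B$ and $\sum_{i\in U}t_i\le B$. Let $n_i(B)=\lfloor B/\tau_i\rfloor$.

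**Lemma 1.** *The jobs contained in a time interval of length $B$ involve a $B$-feasible set, and client $i$ makes at most $n_i(B)$ queries in them. Conversely, a $B$-feasible set can make $n_i(B)$ queries per client and upload in one synchronous round of length at most $2B$.*

*Proof.* An interval of length $B$ supplies $B$ units of band time and $B$ units of computing time per client. For the converse, compute for time $B$ and then divide the band in proportion to $t_i$. ∎

### 3.3 Problem Formulation

**P1:** Find $T^*(\epsilon)$, the infimum of the deadlines $T$ for which some protocol with batch jobs outputs, at time $T$, a point $\hat w$ with $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$ on every admissible instance in every dimension.

We define $T^*_{\rm loss}(\epsilon)$ in the same way for the target $\mathbb EF(\hat w)-F^*\le\epsilon$. Our algorithms use only batch jobs. We say explicitly when a lower bound also covers local steps.

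## 4 Convergence Bound for Arbitrary Heterogeneity Models

### 4.1 Aggregation with an Offline Design

Let $\Lambda_B$ be the set of $\lambda\in\mathbb R^N$ with $\sum_i\lambda_i=1$ and $B$-feasible support. Suppose each client in the support averages $n_i(B)$ answers at $w$, and the server combines the averages with weights $\lambda$. If $K=\operatorname{Gram}(h(w))$, the mean squared error in estimating $\nabla F(w)$ is at most
$$e_B(\lambda,K)=\lambda^\top K\lambda+\sum_{i:\lambda_i\ne0}\frac{\lambda_i^2\sigma_i^2}{n_i(B)}.$$

A *design* is a finitely supported distribution on $\Lambda_B$. Its *risk* is $\max_{K\in\mathcal K}\mathbb E\,e_B(\lambda,K)$. Define
$$V(B)=\max_{K\in\mathcal K}\ \min_{\lambda\in\Lambda_B}e_B(\lambda,K),\qquad A(\epsilon)=\min\{B:V(B)\le\epsilon^2\},\tag{1}$$
with $V(B)=\infty$ if $\Lambda_B$ is empty. Define $V_r$ and $A_r$ in the same way from $\mathcal K_r$.

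These extrema are attained. The inner problem minimizes a nonnegative quadratic over finitely many affine spaces, and its value is upper semicontinuous in $K$. The function $V$ is a non-increasing, right-continuous step function, and the choice $\lambda=p$ shows that it tends to zero.

**Lemma 2.** *The infimum of the risk over designs equals $V(B)$.*

*Proof.* Identify a design with the matrix $\mathbb E\lambda\lambda^\top$. These matrices form a convex set, and the expected error is continuous and affine in this matrix and in $K$ separately. Sion's theorem [24] permits exchanging the infimum and supremum of such a function over two convex sets when one is compact. For fixed $K$, a point mass is an optimal design. ∎

### 4.2 Adaptivity Does Not Improve One Aggregate

Consider the following experiment in $\mathbb R^d$. Draw $m\sim\mathcal N(0,aI/d)$. Independently draw $h_1,\dots,h_N$, with independent coordinates that each have joint law $\mathcal N(0,K/d)$ across clients. Observing client $i$ reveals $m+h_i+\xi$, with fresh $\xi\sim\mathcal N(0,s_i^2I/d)$.

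If client $i$ has been observed $n_i$ times, put
$$v=\min\Big\{\lambda^\top K\lambda+\sum_{i:n_i>0}\frac{\lambda_i^2s_i^2}{n_i}\ :\ \sum_i\lambda_i=1,\ \ \lambda_i=0\text{ if }n_i=0\Big\}.\tag{2}$$
Set $v=\infty$ when there are no observations.

**Lemma 3.** *Let a randomized observer make a bounded number of adaptive observations and output $z$. For $\eta\in(0,1)$, and with $v$ computed from the realized counts,*
$$\Pr\Big[\|z-m\|^2<\frac{1-\eta}{1/a+1/v}\Big]\le\Pr[\chi_d^2<(1-\eta)d].$$
*The right side tends to zero as $d\to\infty$.*

*Proof.* Condition on the observer's seed. Each observation is a noisy linear measurement selected from past observations. By induction, the posterior is the Gaussian one for the realized list of clients. Thus $m$ has posterior covariance $uI/d$, where $u$ is the least error of a linear predictor. Grouping predictors by $b=\sum_i\lambda_i$ gives
$$u\ge\min_b\{a(1-b)^2+b^2v\}=(1/a+1/v)^{-1}.$$
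Among balls of a given radius, an isotropic Gaussian gives the most mass to the one centered at its mean. ∎

We also note that $\operatorname{Gram}(h)$ has the law of $K^{1/2}\Xi K^{1/2}$, where the Wishart matrix $\Xi$ tends to $I$ in probability. Likewise $\|m\|^2\to a$.

**Theorem 1. (Exact Value of One Round)** *Fix $B,\mu,\Delta>0$ and $\eta\in(0,1)$. Consider any adaptive randomized rule that queries a $B$-feasible set, queries client $i$ at most $n_i(B)$ times, and outputs $\hat w$. There is an instance $F_i(w)=\frac\mu2\|w\|^2-\langle g_i,w\rangle$, satisfying Assumptions 2–4 and $F(0)-F^*\le\Delta$, on which*
$$\|\nabla F(\hat w)\|^2\ge(1-\eta)^2\Big(\frac1{2\mu\Delta}+\frac1{V(B)}\Big)^{-1}\tag{3}$$
*with probability at least $1-\eta$. Consequently, under Assumptions 2 and 3, the minimax mean squared error of such rules for estimating $\nabla F(0)$ is exactly $V(B)$.*

*Proof.* Let $K^*$ attain (1). Run the experiment with $K=(1-\eta)K^*$, $a=2(1-\eta)\mu\Delta$ and $s_i=\sigma_i$, and set $g_i=m+h_i$. A query is then equivalent to an observation.

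With probability tending to one, $\operatorname{Gram}(h)\preceq K^*$ and the gap $\|m\|^2/(2\mu)$ is at most $\Delta$. Assumption 4 holds because the deviations are constant.

The rule always has $v\ge(1-\eta)V(B)$, and $\nabla F(\hat w)=\mu\hat w-m$. By Lemma 3, the instance is admissible and (3) holds with joint probability tending to one. Averaging over instances gives one with the stated property.

For an estimate $\hat g$, take $\hat w=-\hat g/\mu$, so that $\nabla F(\hat w)=\nabla F(0)-\hat g$. Let $\Delta\to\infty$ and $\eta\to0$. Lemma 2 supplies the matching upper bound. ∎

**Remark:** List a protocol's delivered jobs in order of delivery. Each query in this list is determined by the seed and earlier answers. By Lemma 1, bound (3) therefore applies to every protocol with deadline $B$, including those with local steps.

### 4.3 Convergence Results

> **Algorithm 1: FL with an Offline Design**
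>
> Start from $w_0=0$. In round $k=0,\dots,R-1$:
>
> 1. Draw $\lambda$ afresh from the design.
> 2. Each client in its support uploads the average $\hat g_i$ of $n_i(B)$ answers at $w_k$.
> 3. Set $w_{k+1}=w_k-L^{-1}\sum_i\lambda_i\hat g_i$.

Recall that $F$ is $\mu$-PL if $\|\nabla F\|^2\ge2\mu(F-F^*)$ everywhere. Define
$$W(\epsilon)=A(\epsilon)+\sup_{\epsilon/L\le r\le\Delta/\epsilon}\frac{\Delta}{\epsilon r}A_r(\epsilon),\qquad \ell=1+\big\lceil\log_2\lceil8L\Delta/\epsilon^2\rceil\big\rceil.$$

**Lemma 4.** *Let Assumptions 1–3 hold. Synchronous protocols with offline designs achieve the following.*

*(a) If $\epsilon^2\le L\Delta$, then $T^*(\epsilon)\le10(L\Delta/\epsilon^2)A(\epsilon/2)$.*

*(b) If $\epsilon^2\le L\Delta$ and Assumption 4 holds, then $T^*(\epsilon)\le2W(\epsilon/(12\ell))$.*

*(c) If $F$ is $\mu$-PL, $\mu\le L$ and $\epsilon\le\Delta$, then $T^*_{\rm loss}(\epsilon)\le2\lceil(L/\mu)\ln(2\Delta/\epsilon)\rceil A(\sqrt{\mu\epsilon/2})$.*

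*Proof.* Let $e_k$ be the error of the aggregate in Algorithm 1. Smoothness gives
$$F(w_{k+1})\le F(w_k)-\frac{\|\nabla F(w_k)\|^2}{2L}+\frac{\|e_k\|^2}{2L}.$$

For (a), take $B=A(\epsilon/2)$, a design of risk at most $\epsilon^2/2$, and $R=\lceil4L\Delta/\epsilon^2\rceil$. A uniformly chosen iterate then has $\mathbb E\|\nabla F\|^2\le\epsilon^2$. Each round takes at most $2B$.

For (c), take $B=A(\sqrt{\mu\epsilon/2})$ and risk at most $\mu\epsilon$. The expected gap after $R$ rounds is at most $(1-\mu/L)^R\Delta+\epsilon/2$.

For (b), we use normalized steps and gradient differences [25], arranged in a binary tree [26]. Set
$$R=\lceil8L\Delta/\epsilon^2\rceil,\qquad r_j=2^j\epsilon/(2L),\qquad\eta=\epsilon/(12\ell).$$
Obtain $\hat g_0$ from a design for $\mathcal K$ with budget $A(\eta)$ and risk at most $2\eta^2$. Update by $w_{k+1}=w_k-r_0\hat g_k/\|\hat g_k\|$, staying in place if $\hat g_k=0$.

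For $1\le k<R$, let $2^j$ be the largest power of two dividing $k$, and let $k'=k-2^j$. Draw $\lambda$ from a design for $\mathcal K_{r_j}$ with budget $A_{r_j}(\eta)$ and risk at most $2\eta^2$. Query its support at both $w_k$ and $w_{k'}$, which takes at most $3A_{r_j}(\eta)$. Add the weighted difference to $\hat g_{k'}$ to obtain $\hat g_k$.

Let $G=\operatorname{Gram}(h(w_k)-h(w_{k'}))$. Then $G\in r_j^2\mathcal K'$ and
$$G\preceq2\operatorname{Gram}(h(w_k))+2\operatorname{Gram}(h(w_{k'})).$$
Hence $G/4\in\mathcal K_{r_j}$. The noise variance only doubles, so each increment has mean squared error at most $8\eta^2$.

Each $\hat g_k$ is a sum of at most $\ell$ terms, so its error satisfies $\mathbb E\|e_k\|\le3\ell\eta=\epsilon/4$. Summing
$$F(w_{k+1})\le F(w_k)-r_0\|\nabla F(w_k)\|+2r_0\|e_k\|+Lr_0^2/2$$
shows that a uniformly chosen iterate has expected gradient norm at most $\epsilon$.

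Level $j$ is used at most $R/2^j\le4.5\Delta/(\epsilon r_j)$ times. There are at most $\ell$ levels, each with $r_j\in[\eta/L,\Delta/\eta]$. The total time is therefore at most $2W(\eta)$. ∎

## 5 Minimax Wall-Clock Time

We now force a protocol to solve the one-round problem many times in sequence. Each copy is hidden behind a gate that opens only near the mean of the previous copy.

### 5.1 A Chain of Aggregation Problems

Fix a smooth non-increasing function $\Gamma$ with $\Gamma=1$ on $(-\infty,1/4]$, $\Gamma=0$ on $[1/2,\infty)$, and $|\Gamma'|\le6$. Put $\psi(z)=\Gamma(\|z\|/40)z$. Then $\psi(z)=z$ for $\|z\|\le10$, $\|\psi(z)\|\le\min\{\|z\|,20\}$, and $\|D\psi\|\le4$.

Let $x=(x_1,\dots,x_R)$, with blocks in $\mathbb R^d$. Given centers $m_1,\dots,m_R$, define $\gamma_0=1$ and $\gamma_k=\Gamma(\|x_k-m_k\|)$. For any $a=(a_1,\dots,a_R)$, set
$$\tilde F(x)=\sum_{k=1}^R\Big[\tfrac12\|x_k\|^2-\gamma_{k-1}\big(40+\langle m_k,\psi(x_k)\rangle\big)\Big],\tag{4}$$
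$$H_a(x)=\sum_{k=1}^R\gamma_{k-1}\prod_{j=k}^R(1-\gamma_j)\,\langle a_k,\psi(x_k)\rangle.\tag{5}$$

Gate $k$ is *open* if $\|x_k-m_k\|\le1/2$, and gate $0$ is always open. The *level* of $x$ is its largest open gate. If gate $k$ is closed at $x$, then $\gamma_k$ vanishes near $x$.

**Lemma 5.** *There is a universal $c\ge1$ such that the following hold whenever all $\|m_k\|\le2$.*

*(i) $\tilde F$ is $c$-smooth and $\tilde F(0)-\tilde F^*\le42R$.*

*(ii) If $x$ has level less than $k\le R$, then $\|\nabla\tilde F(x)\|\ge1/4$ and $\tilde F(x)-\tilde F^*\ge40(R-k)$.*

*(iii) $\tilde F-\tilde F^*\le1500R\|\nabla\tilde F\|^2$ everywhere.*

*(iv) $\|\nabla H_a\|$ and $\|\nabla^2H_a\|$ are at most $c\max_k\|a_k\|$ everywhere.*

*Proof.* (i) The first two derivatives of $\gamma_k$ and $\psi$ are bounded independently of $d$. So the Hessian of $\tilde F$ is block tridiagonal with universally bounded blocks.

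The factor $40+\langle m_k,\psi(x_k)\rangle$ is nonnegative. Hence term $k$ of (4) is at least
$$\tfrac12\|x_k\|^2-40-\|m_k\|\|x_k\|\ge-40-\tfrac12\|m_k\|^2.$$
All these bounds are attained at $x=(m_1,\dots,m_R)$. Since $\tilde F(0)\le0$, the gap is at most $42R$.

(ii) For any block with $\|x_j\|>10$, we have $\nabla\gamma_j=0$, and so
$$\|\nabla_j\tilde F\|\ge\|x_j\|-8\ge\|x_j\|/5.\tag{6}$$
Suppose some block has $\|x_j-m_j\|>1/4$, and take the first one. Then $\gamma_{j-1}=1$. If $\|x_j\|\le10$, then $\nabla_j\tilde F=(1+b)(x_j-m_j)$ for some $b\ge0$, because $-\nabla_j\gamma_j$ is a nonnegative multiple of $x_j-m_j$. Otherwise (6) applies. In both cases $\|\nabla\tilde F\|\ge1/4$.

At level less than $k$, such a block exists. Moreover, terms $k+1,\dots,R$ of (4) are nonnegative, so each exceeds its minimum by at least $40$.

(iii) If every $\|x_j-m_j\|\le1/4$, then $\tilde F-\tilde F^*=\frac12\|\nabla\tilde F\|^2$. Otherwise $\|\nabla\tilde F\|^2\ge1/16$, and (6) gives
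$$\tilde F-\tilde F^*\le\tfrac12\|x\|^2+42R\le92R+12.5\|\nabla\tilde F\|^2\le1500R\|\nabla\tilde F\|^2.$$

(iv) Scale so that $\max_k\|a_k\|\le1$. Put $b_k=\langle a_k,\psi(x_k)\rangle$ and $b_{R+1}=0$. Toss independent coins with success probabilities $\gamma_0,\dots,\gamma_R$, and let $J$ be the last success. Then $H_a=P(\gamma,b):=\mathbb E\,b_{J+1}$, which is affine in each $\gamma_j$ and linear in $b$.

For $j<l$, put
$$\omega_j=\prod_{i>j}(1-\gamma_i),\qquad\omega_{jl}=\prod_{i>j,\,i\ne l}(1-\gamma_i).$$
Coin $j$ matters only if all later coins fail. The derivatives in $\gamma$ therefore satisfy
$$|\partial_jP|\le2\omega_j\|b\|_\infty,\qquad|\partial_j\partial_lP|\le2\omega_{jl}\|b\|_\infty.$$
Considering the last success and the last two successes gives
$$\sum_j\gamma_j\omega_j\le1,\qquad\sum_{j<l}\gamma_j\gamma_l\omega_{jl}\le1.\tag{7}$$

Differentiate along a unit vector with block norms $u_j$. The sup norms of $b,\dot b,\ddot b$ are $O(1)$, and $|\ddot\gamma_j|=O(u_j^2)$. Since $\gamma_j$ is nonnegative with bounded Hessian, $|\dot\gamma_j|=O(\sqrt{\gamma_j}\,u_j)$. We have
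$$\dot H_a=P(\gamma,\dot b)+\sum_j\partial_jP(\gamma,b)\dot\gamma_j,$$
$$\ddot H_a=P(\gamma,\ddot b)+2\sum_j\partial_jP(\gamma,\dot b)\dot\gamma_j+\sum_j\partial_jP(\gamma,b)\ddot\gamma_j+2\sum_{j<l}\partial_j\partial_lP(\gamma,b)\dot\gamma_j\dot\gamma_l.$$
Each sum is $O(1)$ by Cauchy–Schwarz, (7), $\omega_j,\omega_{jl}\le1$ and $\sum_ju_j^2=1$. ∎

The bound in (iv) does not grow with $R$. This allows every link to use a constant fraction of the permitted heterogeneity.

### 5.2 The Time Needed to Open the Gates

**Lemma 6.** *Let $\delta,r>0$, $1\le k\le R$ and $0<B<A_r(2c\delta)$. Consider a protocol with batch jobs and deadline $T\le kB/2$. There is an instance satisfying Assumptions 2 and 3, and Assumption 4 if imposed, with*
$$F(w)=\delta r\tilde F(w/r),\qquad\max_j\|m_j\|\le2,$$
*on which $\hat w/r$ has level less than $k$ with probability at least $3/4$.*

*The same holds with local steps if some $K^\circ\in\mathcal K_r$ has every diagonal entry at least $(2c\delta)^2$.*

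*Proof.* We construct the instance, bound what each query can achieve, and then count time.

*Step 1: the instance.* Let $K^*$ attain $V_r(B)>4c^2\delta^2$. For batch jobs, put $K^\circ=K^*$. Set
$$\bar K=\frac{K^*+K^\circ}2\in\mathcal K_r,\qquad K=\frac{\bar K}{2c^2\delta^2},\qquad s_i^2=\frac{\sigma_i^2}{2c^2\delta^2}.$$
For each block $j$, independently draw $(m_j,h_1^j,\dots,h_N^j)$ as in Section 4.2, with $a=1$. Write $\mathbf h_i=(h_i^1,\dots,h_i^R)$ and define
$$F_i(w)=\delta r\big(\tilde F-H_{\mathbf h_i}\big)(w/r).$$
A query returns $\delta\nabla(\tilde F-H_{\mathbf h_i+\xi})(w/r)$, where the blocks $\xi^j\sim\mathcal N(0,s_i^2I/d)$ are fresh and independent. Since $H_a$ is linear in $a$ and $Kp=0$, the answers are unbiased and the $F_i$ average to $F$.

As $d\to\infty$, with probability tending to one, all $\|m_j\|\le2$ and all $\operatorname{Gram}(h^j)\preceq2K$. On this event, Lemma 5(iv) gives, for every $z\in\mathbb R^N$,
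$$\Big\|\sum_iz_ih_i(w)\Big\|^2\le c^2\delta^2\max_j\Big\|\sum_iz_ih_i^j\Big\|^2\le z^\top\bar Kz.$$
Thus $\operatorname{Gram}(h(w))\preceq\bar K$. The Hessian bound similarly gives
$$\operatorname{Gram}(h(w)-h(w'))\preceq\|w-w'\|^2\bar K/r^2.$$
The noise variance is at most $c^2\delta^2\,\mathbb E\max_j\|\xi^j\|^2$, which is at most $\sigma_i^2$ for large $d$. So the assumptions hold.

The normalization has two consequences for the quantity $v$ in (2).

- **(α)** Queries from jobs contained in an interval of length $B$ have $v\ge V_r(B)/(4c^2\delta^2)\ge1$, by Lemma 1.
- **(β)** In the case of local steps, queries to a single client $i$ have $v\ge K_{ii}\ge1$.

*Step 2: what a query can achieve.* Treat the output as a final query, issued and delivered at time $T$ after all other deliveries. The level of a query at $w$ is the level of $w/r$.

The *history* of a query consists of the jobs delivered by the time its job started, in delivery order. With local steps, it also includes the earlier queries of its own job. We claim that, with probability tending to one, the following holds for every query delivered by time $T$ and every $j\ge1$:

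> **(★)** If the query has level at least $j$ and its history has only levels below $j$, then the queries of level $j-1$ in its history have $v<1$.

Identify a query by its client and its ordinal number at that client, and fix $j$. Given the seed, its history is generated sequentially: the next query in the history, and the decision that the history has ended, depend only on earlier answers in it.

Simulate this history with $\gamma_j,\dots,\gamma_R$ replaced by zero. By (4) and (5), a simulated answer does not depend on the random data of blocks after $j$. It depends on the data of block $j$ only through the term
$$-\gamma_{j-1}\langle m_j+h_i^j+\xi^j,\psi(x_j)\rangle,$$
which vanishes near $x$ unless gate $j-1$ is open.

The simulation is therefore an observer as in Lemma 3, with the data of earlier blocks included in its seed. It makes one observation for each query at which gate $j-1$ is open. Take $\eta=1/3$. Except with vanishing probability, $v\ge1$ implies that the simulated final point has $\|x_j-m_j\|^2\ge1/3$, so gate $j$ is closed there.

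The simulated and real histories agree as long as all real levels are below $j$. There are at most $R(1+\sum_i\lfloor T/\tau_i\rfloor)$ pairs of a query and a gate, a number independent of $d$. A union bound makes the implication hold for all pairs.

Now let a query as in (★) have level $j'\ge j$. If $j'>j$, its history has no query of level $j'-1$, so $v=\infty$ for that gate and the gate is closed. This is a contradiction. Hence $j'=j$, and (★) follows.

*Step 3: counting time.* Assume (★). Let $T_j$ be the first delivery time of a query of level at least $j$, with $T_j=0$ for $j\le0$. We show that $T_j\le T$ implies $T_j>T_{j-2}+B$ for $j\ge1$.

First, any job containing a query of level $j-1$ starts no earlier than $T_{j-2}$. This is trivial for $j\le2$. For $j\ge3$, suppose the job starts earlier, and apply (★) with index $j-1$ to its first query of level at least $j-1$. All queries of level $j-2$ in that history belong to the job itself. For a batch job there are none, and with local steps (β) applies. Both cases contradict (★).

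Next, apply (★) to the first delivered query of level at least $j$. The queries of level $j-1$ in its history have $v<1$, and their jobs lie within $[T_{j-2},T_j]$. By (α), this interval is longer than $B$.

Thus $T_k\le T$ would give $T_k>\lceil k/2\rceil B\ge T$, which is impossible. So the output has level below $k$. For large $d$, averaging over the random instance completes the proof. ∎

### 5.3 Main Results

**Theorem 2. (Minimax Wall-Clock Time)** *There is a universal $C_0$ such that the following hold for all heterogeneity models, all $p_i,\sigma_i,\tau_i,t_i$, and all $\epsilon>0$ with $(C_0\epsilon)^2\le L\Delta$.*

*(a) Under Assumptions 1–3,*
$$\frac{L\Delta}{2C_0^2\epsilon^2}A(C_0\epsilon)\le T^*(\epsilon)\le\frac{10L\Delta}{\epsilon^2}A(\epsilon/2).$$
*The lower bound also holds with local steps if $\mathcal K$ contains a matrix whose diagonal entries are all at least $(C_0\epsilon)^2$.*

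*(b) Under Assumptions 1–4,*
$$\tfrac13W(C_0\epsilon)\le T^*(\epsilon)\le2W\big(\epsilon/(12\ell)\big).$$

*Proof.* Lemma 4 gives the upper bounds. Put $C_0=\max\{16c,700\}$ and $\epsilon'=C_0\epsilon$. For $r\in[\epsilon'/L,\Delta/\epsilon']$, choose
$$\delta=8\epsilon,\qquad k=R=\Big\lfloor\frac{\Delta}{42\delta r}\Big\rfloor\ge\frac{\Delta}{\epsilon'r}\ge1.$$
The instance of Lemma 6 has smoothness $c\delta/r\le L$ and gap at most $42R\delta r\le\Delta$.

Take $B<A_r(\epsilon')\le A_r(2c\delta)$. With a deadline of at most $RB/2$, Lemmas 5(ii) and 6 give
$$\mathbb E\|\nabla F(\hat w)\|\ge\tfrac34\cdot\tfrac\delta4>\epsilon.$$
Therefore
$$T^*(\epsilon)\ge\frac{\Delta}{2\epsilon'r}A_r(\epsilon').$$
Taking $r=\epsilon'/L$ proves (a), including the statement on local steps.

For (b), Theorem 1 with $\mu=L$ and $\eta=1/2$ also gives $T^*(\epsilon)\ge A(\epsilon')$. Combining this with the supremum over $r$ gives $3T^*(\epsilon)\ge W(\epsilon')$. ∎

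**Theorem 3. (Time to a Target Loss)** *Let Assumptions 1–3 hold and let $0<\mu\le L$. The upper bound of Lemma 4(c) has the following counterparts, where $C_1$ is universal.*

*(a) For $\mu$-PL losses with $L/\mu\ge C_1$ and $\Delta\ge9\epsilon$,*
$$T^*_{\rm loss}(\epsilon)\ge\frac{L}{C_1\mu}A(C_1\sqrt{\mu\epsilon}).$$

*(b) If every $F_i$ is $L$-smooth and $\mu$-strongly convex, and $\Delta\ge2\epsilon$, then $T^*_{\rm loss}(\epsilon)\ge A(2\sqrt{\mu\epsilon})$, even with local steps.*

*Proof.* For (a), take $C_1=24000c$ and apply Lemma 6 with
$$\delta^2=600\mu\epsilon,\qquad r=c\delta/L,\qquad k=\lfloor L/(6000c\mu)\rfloor,\qquad R=2k.$$
By Lemma 5, $F$ is $L$-smooth and its gap is at most $42R\delta r\le9\epsilon$. It is $\mu$-PL because $1500Rr/\delta\le1/(2\mu)$.

Since $k\ge L/(12000c\mu)$, an output of level below $k$ has gap at least $40k\delta r\ge2\epsilon$. Hence $T^*_{\rm loss}(\epsilon)\ge kA(2c\delta)/2$, which implies the claim.

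For (b), the quadratic instance has $F-F^*=\|\nabla F\|^2/(2\mu)$. If $V(B)>4\mu\epsilon$, then $(1/\Delta+2\mu/V(B))^{-1}>\epsilon$. Apply (3) with $\eta$ small. ∎

Theorem 2(a) has three practical readings.

- Once the heterogeneity model is known, online selection, asynchrony and dynamic bandwidth allocation gain only constant factors in worst-case time and accuracy.
- At a fixed accuracy, a design may be biased and may never sample some clients. Only its mean squared error matters.
- Some condition on local steps is necessary. With identical data and exact gradients, one client could train alone and upload once.

## 6 Client Sampling Algorithm for a Similarity Metric

Formula (1) contains a subset selection problem, and we claim no efficient algorithm for general $\mathcal K$. We now give one for exact gradients ($\sigma_i=0$) and the model
$$\|\nabla F_i(w)-\nabla F_j(w)\|\le\rho(i,j),$$
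where $\rho$ is any metric on the clients. The risk of a design is then the supremum of $\mathbb E\|\sum_i(\lambda_i-p_i)g_i\|^2$ over $1$-Lipschitz maps $i\mapsto g_i$ into Euclidean spaces. In this section, $x,y,z$ denote clients.

### 6.1 A Facility-Location Problem

Fix $B$. Call $y$ *eligible* if $\max\{\tau_y,t_y\}\le B$, and assume that some client is eligible. Put $\theta_y=\sqrt{t_y/B}$ for eligible clients and $\theta_y=1$ for the others. Define
$$\theta(x,u)=\min_{y:\rho(x,y)\le u}\theta_y,\qquad\Phi_x(r)=\int_0^r\theta(x,u)\,du.$$
The function $\Phi_x$ is non-decreasing and concave, with $\Phi_x(0)=0$. It discounts distance when cheap clients are nearby.

With $y$ ranging over eligible clients, consider the linear program
$$\textbf{P2:}\quad Q(B)=\min_{\alpha,o}\sum_{x,y}p_x\alpha_{xy}\Phi_x(\rho(x,y))$$
$$\text{s.t.}\quad\sum_y\alpha_{xy}=1,\qquad0\le\alpha_{xy}\le o_y,\qquad\sum_yt_yo_y\le2B.$$

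We need two tools. The first is the filtering argument of [21].

**Lemma 7.** *Let $o\ge0$ be supported on eligible clients, with $\sum_yt_yo_y\le B'$. Suppose the closed ball of radius $r(x)$ around each $x$ has $o$-mass at least $1/2$. Then a greedy procedure finds a set $S$ of eligible clients with $\sum_{y\in S}t_y\le2B'$ and $\rho(x,S)\le3r(x)$ for all $x$.*

*Proof.* Scan the balls by increasing radius, and keep those disjoint from all previously kept balls. From each kept ball, select the eligible client with least $t_y$. Its upload time is at most twice that ball's contribution to $\sum_yt_yo_y$. Every ball meets a kept ball of no larger radius, which gives the distance bound. ∎

The second is a variable-radius form of the random partitions in [22], [23].

**Lemma 8.** *Let $r\ge0$ be a $1$-Lipschitz function on the clients. There are nonnegative $1$-Lipschitz functions $\varphi_y$ with disjoint supports, each supported in the open ball of radius $r(y)$ around $y$, such that*
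$$\sum_{x,y}p_x\varphi_y(x)\ge\frac{\sum_xp_xr(x)}{64\ln(eN)}.$$

*Proof.* Randomly order the clients with $r(y)>0$, and independently draw $\beta$ uniformly from $[1/4,1/2]$. Put $u_y(x)=\beta r(y)-\rho(x,y)$ and
$$\varphi_y(x)=\Big(\min\big\{u_y(x),\ \min_{z\text{ before }y}(-u_z(x))\big\}\Big)_+.$$
The Lipschitz and support properties follow from this formula.

Fix $x$ with $r(x)>0$. Let $b_y=\rho(x,y)/r(y)$ and $\eta=1/(16\ln(eN))$. Let $y$ be the first client in the order with $b_y<\beta+\eta$. It exists because $b_x=0$.

Suppose $b_y\le\beta-\eta$. Since $r(z)\ge r(x)/(1+b_z)$ for every ordered client $z$, we get $u_y(x)\ge\eta r(x)/2$. For every earlier $z$,
$$-u_z(x)\ge r(x)\frac{b_z-\beta}{1+b_z}\ge\eta r(x)/2.$$
So $\varphi_y(x)\ge\eta r(x)/2$.

It remains to bound the probability that $|b_y-\beta|<\eta$. The client with the $j$-th smallest $b$-value satisfies this inequality with probability at most $8\eta$. Given such a $\beta$, it is the selected client with probability at most $1/j$. The total is at most $8\eta\ln(eN)=1/2$.

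Thus $\mathbb E\sum_y\varphi_y(x)\ge\eta r(x)/4$. Average over $x$ and fix an outcome that is at least as good as the mean. ∎

### 6.2 The Algorithm and Its Guarantee

Rank the eligible clients by upload time, followed by the ineligible clients. "Cheapest" refers to this ranking.

> **Algorithm 2: Sampling through Cheaper Neighbors**
>
> 1. Solve P2. Let $r(x)$ be the least radius around $x$ containing half of the mass of $\alpha_{x\cdot}$. Apply Lemma 7 to obtain a core $S$.
> 2. For each $x$, let $y_0(x)$ be a nearest member of $S$. If $x\notin S$, let $y_j(x)$ be the cheapest client within distance $2^{-j}\rho(x,S)$ of $x$, for $j=1,2,\dots$, stopping when $y_j(x)=x$.
> 3. For each resulting edge $e=(x,j)$, put $a_e=3p_x2^{-j}\rho(x,S)$ and $\theta_e=\theta_{y_j(x)}$. Let $Z=\sum_ea_e\theta_e$.
> 4. If $y_j(x)$ is ineligible, put $\pi_e=0$. Otherwise put $\pi_e=\min\{1,a_e/(\theta_eZ)\}$, read as $1$ when $\theta_e=0$.
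> 5. In each round, sample the edges independently with probabilities $\pi_e$. Redraw until their endpoints outside $S$ have total upload time at most $4B$. Collect the gradients $g_y$ of these endpoints and of $S$, and form
> $$\hat g=\sum_xp_xg_{y_0(x)}+\sum_{e=(x,j)\text{ sampled}}\frac{p_x}{\pi_e}\big(g_{y_j(x)}-g_{y_{j-1}(x)}\big).$$

**Theorem 4. (Metric Sampling Law)** *For exact gradients and any metric $\rho$, Algorithm 2 is a design with budget $8B$ and risk at most $(51Q(B))^2$. It can be built and sampled in expected polynomial time. For a universal $C$,*
$$\frac{\sqrt{V(8B)}}{51}\le Q(B)\le C\ln^{3/2}(eN)\sqrt{V(B)}.$$

*Proof.* We first bound the algorithm's risk, and then bound $Q(B)$ using an arbitrary design.

*Step 1: the risk.* Lemma 7 gives $\sum_{y\in S}t_y\le4B$. By concavity and the choice of the median $r(x)$,
$$\Phi_x(\rho(x,S))\le3\Phi_x(r(x))\le6\sum_y\alpha_{xy}\Phi_x(\rho(x,y)).$$
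Since $\theta(x,\cdot)$ is non-increasing, the edges of $x$ contribute at most $6p_x\Phi_x(\rho(x,S))$ to $Z$. Hence $Z\le36Q(B)$.

If $y_j(x)$ is eligible, then $y_{j-1}(x)$ either belongs to $S$ or is eligible and no more expensive. Before redrawing, the expected extra upload time is thus at most $2B\sum_e\pi_e\theta_e^2\le2B$. Each draw is accepted with probability at least $1/2$. The weights sum to one, and every accepted support is $8B$-feasible.

Each chain telescopes to $g_x$, and $p_x\|g_{y_j(x)}-g_{y_{j-1}(x)}\|\le a_e$. Let $Z'$ be the sum of $a_e$ over edges with $\pi_e=0$. These edges have $\theta_e=1$. Before redrawing, the bias is at most $Z'$, and the variance is at most
$$\sum_{e:\,0<\pi_e<1}a_e^2/\pi_e\le Z(Z-Z').$$
The mean squared error is therefore at most $Z^2$. Conditioning on acceptance at most doubles it, and $36\sqrt2<51$.

Chain lengths are logarithmic in the ratio of the largest to the smallest distance. All steps are therefore polynomial in the input size.

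*Step 2: comparison with any design.* Take a design with budget $B$ and risk $\varepsilon^2$, and let $U$ be its random support. Now let $r(x)$ be the least $u$ with $\Pr[\rho(x,U)\le u]\ge1/2$. This function is $1$-Lipschitz.

Apply Lemma 7 with $o_y=\Pr[y\in U]$ and $B'=B$. The resulting set gives a feasible point of P2, so
$$Q(B)\le3\sum_xp_x\Phi_x(r(x)).$$
For $s\in(0,1)$, put $Y_s=\{y:\theta_y\le s\}$ and $r_s(x)=\min\{r(x),\rho(x,Y_s)\}$, where $\rho(x,\emptyset)=\infty$. We have $\theta(x,u)>s$ exactly when $\rho(x,Y_s)>u$. Hence
$$Q(B)\le3\int_0^1\sum_xp_xr_s(x)\,ds.\tag{8}$$

Fix $s$ and apply Lemma 8 to $r_s$. Define
$$b_y=\sum_xp_x\varphi_y(x),\qquad E_y=\sum_x(p_x-\lambda_x)\varphi_y(x).$$
Because the supports are disjoint, $\sum_y\varphi_y=\max_y\varphi_y$ is $1$-Lipschitz and the vector map $(\varphi_y)_y$ is $\sqrt2$-Lipschitz. The risk bound gives
$$\mathbb E\Big(\sum_yE_y\Big)^2\le\varepsilon^2,\qquad\mathbb E\sum_yE_y^2\le2\varepsilon^2.$$

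The set $U$ misses the support of $\varphi_y$ with probability at least $1/2$, and in that case $E_y=b_y$. The supports avoid $Y_s$, so $U$ hits at most $M_s=|U\setminus Y_s|$ of them. Therefore
$$\sum_{y\text{ missed}}b_y\le\Big|\sum_yE_y\Big|+\sqrt{M_s}\Big(\sum_yE_y^2\Big)^{1/2}.$$
Taking expectations and using Lemma 8 gives
$$\sum_xp_xr_s(x)\le128\ln(eN)\,\varepsilon\big(1+\sqrt{2\,\mathbb EM_s}\big).\tag{9}$$

Finally, $M_s\le N$, and the bandwidth constraint gives
$$\int_0^12sM_s\,ds=\sum_{y\in U}\theta_y^2\le1.$$
Splitting the integral at $N^{-1/2}$ and applying Cauchy–Schwarz yields
$$\int_0^1\sqrt{\mathbb EM_s}\,ds\le1+\tfrac12\sqrt{\ln N}.$$
Substitute this and (9) into (8). By Lemma 2, $\varepsilon^2$ can be taken arbitrarily close to $V(B)$. ∎

**Remark:** Let $\epsilon^2\le L\Delta$. Start from the least $B$ that has an eligible client, and double it until $Q(B)\le\epsilon/73$. Then run Algorithm 1 with the design of Algorithm 2. Under Assumptions 1–3, Theorems 2(a) and 4 show that this reaches accuracy $\epsilon$ within time $T^*(\epsilon/(C'\ln^{3/2}(eN)))$, for a universal $C'$.

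## 7 Evaluation on Special Cases

**The square-root rule.** Positive norm bounds $\|\nabla F_i\|\le G_i$ imply the metric model $\rho(i,j)=G_i+G_j$ for $i\ne j$. If the core contains a client of least $G_i$, every other chain has one edge. Eligible clients outside the core are then sampled in proportion to $p_iG_i/\sqrt{t_i}$, up to a factor of two and the cap at one. This is the communication part of the rule in [1]. Computation time enters only through the deadline $\tau_i\le B$.

**The value of structure.** Let $p_i=1/N$, $t_i=t$, $\tau_i\le t$ and $\sigma_i=0$. Take $\rho(i,j)=G|i-j|/N$, with $\epsilon$ small and $N\ge G^2/\epsilon^2$.

A core of $n$ evenly spaced clients gives $Q(nt)=O(Gn^{-3/2})$. Hence
$$T^*(\epsilon)=O\big(tL\Delta G^{2/3}\epsilon^{-8/3}\big).$$
If only $\|h_i\|\le G$ is known, the matrix $K=G^2(I-\mathbf 1\mathbf 1^\top/N)$ gives $V(nt)\ge G^2(1/n-1/N)$. By Theorem 2(a), any guarantee based on these bounds alone needs time $\Omega(tL\Delta G^2\epsilon^{-4})$, even with local steps.

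**Identical and unrelated data.** With $t_i=0$, $\sigma_i>0$ and $\mathcal K=\{0\}$, we get $V(B)=(\sum_in_i(B)/\sigma_i^2)^{-1}$. As $\mathcal K$ grows to allow all deviations, $V(B)$ tends to $\sum_ip_i^2\sigma_i^2/n_i(B)$. These are the variances of Rennala SGD and Malenia SGD [8], so (1) interpolates between them.

**Smooth finite sums.** Take the system parameters of the second example, a sufficiently large $\mathcal K$, and $\mathcal K'$ defined by $K_{ii}\le L^2$. Then $A_r(\epsilon)\asymp t\min\{N,1+L^2r^2/\epsilon^2\}$ and $W(\epsilon)\asymp t(N+\sqrt NL\Delta/\epsilon^2)$. This agrees with the tight bound of [16].

## 8 Conclusion and Future Work

For a known quadratic heterogeneity model and a smooth non-convex global loss, minimax training time reduces to the design of one round, up to constants in time and accuracy. That design can be chosen offline. For a similarity metric with exact gradients, a near-optimal design hears a fixed core and samples corrections along chains of cheaper neighbors.

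Several questions remain. The strongly convex bounds differ by a condition number and a logarithm. Local steps are covered only under the stated conditions. The efficient metric design assumes exact gradients. Learning the heterogeneity model during training, and allowing channels to vary, would both require new arguments.

## References

[1] B. Luo, W. Xiao, S. Wang, J. Huang, and L. Tassiulas, "Adaptive heterogeneous client sampling for federated learning over wireless networks," arXiv:2404.13804, 2024.

[2] W. Chen, S. Horváth, and P. Richtárik, "Optimal client sampling for federated learning," arXiv:2010.13723, 2020.

[3] Y. Fraboni, R. Vidal, L. Kameni, and M. Lorenzi, "Clustered sampling: Low-variance and improved representativity for clients selection in federated learning," *ICML*, 2021.

[4] R. Balakrishnan et al., "Diverse client selection for federated learning via submodular maximization," *ICLR*, 2022.

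[5] H. Vardhan, X. Yu, T. Rosing, and A. Mazumdar, "Client selection in federated learning with data heterogeneity and network latencies," preprint, 2025.

[6] C. Mohri, A. Globerson, H. Kaplan, T. Koren, and Y. Mansour, "Cost-aware learning," arXiv:2604.28020, 2026.

[7] X. Jiang, A. Rodomanov, and S. U. Stich, "Non-convex federated optimization under cost-aware client selection," arXiv:2512.05327, 2025.

[8] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," arXiv:2305.12387, 2023.

[9] A. Tyurin, "Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult," arXiv:2609.17483, 2026.

[10] D. Donoho, R. Liu, and B. MacGibbon, "Minimax risk over hyperrectangles, and implications," *Ann. Statist.*, 1990.

[11] A. Juditsky and A. Nemirovski, "Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss," *Ann. Statist.*, 2018.

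[12] S. Heinrich, "Randomized complexity of mean computation and the adaption problem," arXiv:2401.14100, 2024.

[13] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[14] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[15] P. Yue, C. Fang, and Z. Lin, "On the lower bound of minimizing Polyak–Łojasiewicz functions," *COLT*, 2023.

[16] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

[17] Y. Xia and X.-T. Yuan, "On global joint lower bounds in zeroth-order nonconvex optimization," arXiv:2610.19652, 2026.

[18] A. Das and D. Kempe, "Estimating the average of a Lipschitz-continuous function from one sample," arXiv:1101.3804, 2011.

[19] J. Creutzig, S. Dereich, T. Müller-Gronbach, and K. Ritter, "Infinite-dimensional quadrature and approximation of distributions," *Found. Comput. Math.*, 2009.

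[20] M. Giles, "Multilevel Monte Carlo methods," *Acta Numerica*, 2015.

[21] J.-H. Lin and J. Vitter, "Approximation algorithms for geometric median problems," *Inform. Process. Lett.*, 1992.

[22] G. Calinescu, H. Karloff, and Y. Rabani, "Approximation algorithms for the 0-extension problem," *SODA*, 2001.

[23] J. Lee and A. Naor, "Extending Lipschitz functions via random metric partitions," *Invent. Math.*, 2005.

[24] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.

[25] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

[26] H. Asi, V. Feldman, T. Koren, and K. Talwar, "Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry," *ICML*, 2021.
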